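# Learning Quantum Circuits by Value Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem, posed by Kun and Reyzin (COLT 2015), of learning a quantum circuit when its wires can be overwritten but only one output qubit can be observed. For circuits with $n$ wires, depth $D$, bounded-size unitary gates and unknown wiring, we give a learner that injects four fixed one-qubit states and makes $2^{O(D)}\varepsilon^{-2}\,\mathrm{polylog}(n)$ queries. It runs in polynomial time at logarithmic depth, and it predicts every injection experiment to within $\varepsilon$. The main tool is a test path lemma for commutators. For a sufficiently large constant gate size, we prove that $2^{\Omega(D)}$ unentangled queries are necessary even with $O(D^2)$ wires, so logarithmic depth is the exact threshold. We also show that classical injections require $2^{\Omega(n)}$ queries at logarithmic depth, while polynomially many entangled injections suffice at every depth.

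## 1 Introduction

Value injection (Angluin et al., 2009a) models a system whose internal parts can be controlled but not observed. A hidden circuit has $n$ named wires and one output. An experiment $e$ overwrites some wires and returns a bit, which equals 1 with probability $C(e)$. The learner must find a hypothesis $\hat C$ such that

$$\sup_e|\hat C(e)-C(e)|\le\varepsilon. \tag{1}$$

Classical algorithms rely on *test paths*, which leave one path to the output free and overwrite all other wires. This approach meets an obstacle in quantum circuits. For example, a gate can distinguish the states $(|00\rangle\pm|11\rangle)/\sqrt2$, but overwriting either qubit erases the difference. Kun and Reyzin (2015) observed that the test path argument does not carry over, and asked for the complexity of learning quantum circuits by value injection. We know of no published polynomial learner for logarithmic depth, and no published superpolynomial query lower bound.

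This paper shows that test paths do suffice, provided that they are used to compare gates rather than states. If conjugation by two unitaries has the same effect on observables $A$ and $B$, it has the same effect on $AB$. Observables read along single paths therefore determine how a gate acts on correlations that no single path carries.

A quantum "value" may mean a bit, a one-qubit state, or part of an entangled state. We answer the question for all three meanings.

- **One-qubit states.** Circuits of logarithmic depth and unknown wiring are learnable in polynomial time (Theorem 3). For a suitable constant gate size, no learner makes polynomially many queries at depth $\omega(\log n)$ (Theorem 1).
- **Classical values.** Exponentially many queries are needed already for two-qubit gates and logarithmic depth (Theorem 2).
- **Entangled states.** Polynomially many queries suffice at every depth (Theorem 4).

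Section 2 discusses earlier work and Section 3 fixes the model. Section 4 constructs the test paths, and Section 5 turns them into a learner. Section 6 states the guarantees and Section 7 concludes. The appendices contain the proofs.

## 2 Literature Review

**Value injection for classical circuits** was introduced by Angluin et al. (2009a), who learn deterministic circuits of constant fan-in and logarithmic depth in polynomial time. Angluin et al. (2008) treat large alphabets under restrictions on the graph. Angluin et al. (2009b) learn Boolean probabilistic circuits of logarithmic depth and show that test paths fail over larger alphabets. We take path experiments, gate elimination and gate-by-gate replacement from this line of work.

**Learning quantum circuits** is usually studied with access to all inputs and outputs. Huang et al. (2024) learn constant-depth circuits from local observables evolved backward through the circuit. They also show that logarithmic depth requires exponentially many black-box queries for worst-case accuracy. We too estimate backward-evolved observables, one gate at a time.

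**Influence in unitary dynamics** has been bounded through commutators since Lieb and Robinson (1972). It is also known that an input of a unitary that influences neither of two outputs does not influence them jointly (Schumacher and Westmoreland, 2005; Lorenz and Barrett, 2021). Lemma 1 is a weighted, quantitative form of this fact that can be iterated through a circuit.

**Other techniques** that we adapt are backward operator expansions for noisy circuits (Aharonov et al., 2023), used in Theorem 1, and halving with queries (Littlestone, 1988; Hegedüs, 1995), used in Theorem 4.

## 3 Problem Formulation for Quantum Value Injection

### 3.1 Notations

We write $\|M\|$ for the operator norm, $\|M\|_2^2=\operatorname{tr}(M^\dagger M)/\dim$, and $[A,B]=AB-BA$. Operators are extended by the identity to other qubits. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$. The gate size $k$ is fixed. The constant $c$, which may change between lines, and the constants in $O(\cdot)$ depend only on $k$.

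Let $\mathcal F$ consist of the density matrices of $|0\rangle,|1\rangle,|+\rangle,|{+i}\rangle$. These form a basis of the $2\times2$ matrices. Writing $\tilde\xi$ for the dual product basis, every operator on a set $I$ of qubits satisfies

$$M=\sum_{\xi\in\mathcal F^I}\operatorname{tr}(M\xi)\,\tilde\xi. \tag{2}$$

A state with Bloch vector $(x,y,z)$ has coefficients $(1-x-y\pm z)/2$, $x$, $y$ in the basis $\mathcal F$. Their absolute values sum to less than 4.

### 3.2 Quantum Circuit Model

A circuit has a set $W$ of $n\ge2$ wires, each carrying one qubit. A gate $g$ applies a unitary $U_g$ from wires $\mathrm{in}(g)$ to wires $\mathrm{out}(g)$, where $|\mathrm{in}(g)|=|\mathrm{out}(g)|\le k$. Each wire is produced by at most one gate and consumed by at most one gate. There are no directed cycles.

Wires without a producer are *sources* and start in $|0\rangle$. One unconsumed wire $o$ is measured in the computational basis, and the other unconsumed wires are discarded. Every directed path contains at most $D$ gates, where $D\ge1$.

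### 3.3 Query Setting

An experiment is a pair $e=(S,\rho)$, where $S\subseteq W$ and $\rho$ is a state on $S$. Each wire in $S$ is cut: the arriving qubit is discarded and replaced by the corresponding qubit of $\rho$. A query runs one experiment and returns the measured bit.

We call $e$ *classical* if $\rho$ is a computational basis state, and *product* if $\rho$ is a tensor product of one-qubit states. An *entangled* experiment may use any $\rho$.

The learner knows $W$, $o$, $k$ and $D$. In our upper bounds it knows nothing else, and it outputs a circuit satisfying (1) over all entangled experiments. This circuit may have additional source wires and discarded wires. In our lower bounds the wiring is known, the hypothesis may be any function, and accuracy is required only on classical experiments.

## 4 Test Path Design

### 4.1 Path Experiments

A *path* of length $\ell$ is a sequence $\pi=(w_\ell,\dots,w_0)$ with $w_0=o$, in which each $w_i$ with $i\ge1$ is consumed by the producer of $w_{i-1}$. Its *head* is $w_\ell$. For $\sigma\in\mathcal F^{W\setminus\pi}$, put

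$$f_\pi(\sigma)=C(W\setminus\pi,\sigma).$$

This function depends on at most $kD$ wires, since only inputs of gates that produce wires of $\pi$ can matter. For a set $T$ of wires, define

$$\operatorname{osc}_T(f_\pi)=\max\{|f_\pi(\sigma)-f_\pi(\sigma')|:\ \sigma=\sigma'\text{ outside }T\}.$$

To estimate it, draw $\sigma$ uniformly and obtain $\sigma'$ by redrawing the coordinates in $T$. The pair attains the maximum with probability at least $16^{-kD}$. We draw many pairs, estimate both values of each pair, and take the largest difference.

### 4.2 Input Wire Selection

Fix an accuracy $\tau$, and put $\tau_\ell=10^{\ell+1}\tau$ and $\theta=\tau_D$. Algorithm 1 extends paths backward from the output. Each path $\pi$ has a set $R(\pi)$ of side wires already found.

> **Algorithm 1: Explore$(\pi)$**, for a path of length $\ell$
>
> 1. Place the wires outside $\pi\cup R(\pi)$ at the leaves of a balanced binary tree. Identify each node with its set $T$ of leaves.
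> 2. Starting at the root, estimate $\operatorname{osc}_T(f_\pi)$ to within $\tau$. If the estimate exceeds $\tau_\ell$, accept $T$ and examine its children.
> 3. Let $I(\pi)$ be the set of accepted leaves.
> 4. For each $v\in I(\pi)$, set $R((v,\pi))=(R(\pi)\cup I(\pi))\setminus\{v\}$ and call Explore$((v,\pi))$.

The first call has $\pi=(o)$ and $R(\pi)=\emptyset$. Let $\mathcal E$ be the event that all oscillations and probabilities requested in Algorithms 1 and 2 are estimated to within $\tau$.

**Proposition 1.** *On $\mathcal E$, every explored $\pi$ is a path, and $I(\pi)$ contains only inputs of the gate producing its head. In particular, $I(\pi)$ is empty if the head is a source. Every $v\notin\pi\cup R(\pi)\cup I(\pi)$ satisfies $\operatorname{osc}_{\{v\}}(f_\pi)\le1.1\tau_\ell$.*

*Proof.* See Appendix A.

### 4.3 Probes

**Definition 1 (Probe).** A *probe at $w$* is a pair $P=(\pi,\sigma)$, where $\pi$ is an explored path with head $w$ and $\sigma\in\mathcal F^{R(\pi)}$. Inject $\rho$ on $w$, $\sigma$ on $R(\pi)$, and $|0\rangle$ on all other wires outside $\pi$. The output probability is $\operatorname{tr}(A_P\rho)$ for a one-qubit observable $A_P$.

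On $\mathcal E$ there are at most $N=(k4^k)^D$ probes. If $g$ produces $w$, put $B_P=U_g^\dagger A_PU_g$. Let $B_P^0$ be the operator on $I(\pi)$ obtained from $B_P$ by fixing the other inputs of $g$ to $|0\rangle$.

By (2), both $A_P$ and $B^0_P$ are determined by a constant number of experiments. For $B_P^0$, we leave $w$ free and inject states from $\mathcal F$ on $I(\pi)$.

**Proposition 2.** *On $\mathcal E$, if a gate produces the head of $P=(\pi,\sigma)$, then $\|B_P-B_P^0\|\le c\theta$. Moreover, for $v\in I(\pi)$,*

$$B_P^0=\sum_{\xi\in\mathcal F^{I(\pi)\setminus\{v\}}}A_{P(v,\xi)}\otimes\tilde\xi, \tag{3}$$

*where $P(v,\xi)=((v,\pi),(\sigma,\xi))$ is a probe at $v$.*

*Proof.* See Appendix A.

## 5 Circuit Learning with Test Paths

The learner groups the discovered connections into gates and fits each gate separately. Weak connections may be missed, so one true gate may be represented by several fitted gates.

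> **Algorithm 2: Path-Fit**
>
> 1. Run Algorithm 1 from $(o)$.
> 2. Form a bipartite graph on two copies of $W$. Join $v$ on the left to $w$ on the right if $v\in I(\pi)$ for some explored $\pi$ with head $w$.
> 3. For each component with an edge, having left side $I$ and right side $J$:
>    - For all probes at wires of $J$, estimate the probabilities that determine $A_P$ and $B_P^0$ to within $\tau$. Form $\hat A_P$ and $\hat B_P^0$ by (2).
>    - Label the first $|I|$ inputs of a $k$-qubit gate by $I$, and its first $|J|$ outputs by $J$. Its other inputs are new sources, and its other outputs are new discarded wires.
>    - Choose its unitary $V$ from a $\theta$-net to minimize $\max_P\|V^\dagger\hat A_PV-\hat B_P^0\|$.
> 4. Return the circuit $\hat C$ formed by these gates. Wires in no $J$ are sources, and wires in no $I$ are unconsumed.

On $\mathcal E$, Proposition 1 shows that each component has $I\subseteq\mathrm{in}(g)$ and $J\subseteq\mathrm{out}(g)$ for a single true gate $g$. Thus $\hat C$ is acyclic and has depth at most $D$. The algorithm aborts if the components do not form such a circuit, or if it exceeds the resource bounds of Theorem 3.

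## 6 Theoretical Analysis

We begin with lower bounds for arbitrary learners. We then analyze Path-Fit and, finally, entangled queries.

### 6.1 General Lower Bounds

**Theorem 1.** *There is a constant $k_0$ with the following property. For every $D\ge3$, there is a family of depth-$D$ circuits with common wiring, $O(D^2)$ wires and gate size at most $k_0$, such that learning it to accuracy $1/5$ with probability $2/3$ requires at least $2^{D-1}$ product queries.*

*Proof.* See Appendix B.

The construction is a pyramid of AND-like gates in which "true" is an entangled state. A product injection imitates this state only with small probability, so the learner cannot cheaply bypass the gates.

**Theorem 2.** *For $m=2^h\ge2$, there is a family of circuits with common wiring, $6m-1$ wires, depth $h+2$ and gate size at most 2, such that learning it to accuracy $1/5$ with probability $2/3$ requires at least $2^{m-1}$ classical queries.*

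*Proof.* See Appendix B.

### 6.2 Accuracy and Complexity of Path-Fit

Our first lemma passes from single qubits to groups of qubits.

**Lemma 1.** *Let $\eta\ge0$. For $i=1,\dots,r$, let $\mathcal A_i$ be a finite family of operators on qubit $i$, and put*

$$q_i(Y)^2=\eta^2\|Y\|_2^2+\sum_{A\in\mathcal A_i}\|[A,Y]\|_2^2.$$

*Let $O$ act on these qubits and possibly others. Suppose that $\|[O,X]\|\le\kappa q_i(X)$ for every $i$ and every $X$ on qubit $i$. Then every $Y$ on the $r$ qubits satisfies*

$$\|[O,Y]\|\le4^r\kappa\Big(\sum_iq_i(Y)^2\Big)^{1/2}.$$

*Proof.* See Appendix C.

Fix an injection set $S$ and a topological order $g_1,\dots,g_m$ of the gates. Cutting $S$ gives a unitary circuit in which each cut wire has a discarded end and a fresh end. The fresh end keeps the wire's name. In this circuit define

$$O_m=|1\rangle\langle1|_o,\qquad O_{j-1}=U_{g_j}^\dagger O_jU_{g_j}.$$

For an operator $X$ on wire $w$, let $\nu_w(X)=\|[O_j,X]\|$, where $j$ is any time at which $w$ is present. The choice of $j$ does not matter, since gates on other qubits commute with $X$. We compare $\nu_w$ with a quantity that involves only the probes:

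$$q_w(Y)^2=N\theta^2\|Y\|_2^2+\sum_{P\text{ at }w}\|[A_P,Y]\|_2^2. \tag{4}$$

**Lemma 2 (Quantum test path lemma).** *On $\mathcal E$, for every $S$, every wire $w$ and every operator $X$ on $w$,*

$$\nu_w(X)\le2^{O(D)}q_w(X).$$

*Proof.* See Appendix C.

An operation that nearly commutes with the probes is therefore nearly invisible in every experiment. We apply this to the discrepancy between a true gate and its fitted replacement.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1/2)$, and take $\tau=\varepsilon2^{-c_1D}$ for a sufficiently large $c_1=c_1(k)$. With probability at least $1-\delta$, Path-Fit returns a circuit satisfying (1) over all entangled experiments. It injects only states from $\mathcal F$, makes*

$$2^{O(D)}\varepsilon^{-2}\log^3(n/\delta)$$

*queries, and uses classical time polynomial in $n$, $2^D$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* See Appendix C.

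### 6.3 Entangled Queries

**Theorem 4.** *Circuits of any depth can be learned to accuracy $\varepsilon$, with probability $1-\delta$, from $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ entangled queries.*

*Proof.* See Appendix D.

This theorem bounds only the number of queries. It does not bound the running time or the cost of preparing the injected states.

### 6.4 Discussion of Theorems 1–4

Idle wires can be added to the circuits of Theorem 1. For fixed $k\ge k_0$, Theorems 1 and 3 therefore show that polynomially many product queries suffice **if and only if $D=O(\log n)$**. At unrestricted depth, product queries cost $2^{\Omega(\sqrt n)}$, while entangled queries cost $\mathrm{poly}(n)$. At logarithmic depth, adding $|+\rangle$ and $|{+i}\rangle$ to the two classical values reduces the cost from exponential to polynomial.

The constant $k_0$ in our construction is large, and the constants in the exponents of Theorems 1 and 3 do not match. Theorems 3 and 4 hold for every fixed $k$.

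## 7 Conclusion

Quantum circuits of logarithmic depth can be learned in polynomial time from one output qubit by injecting one-qubit states. Classical values are too weak for this task, and greater depth requires entangled injections in general. It remains open whether Theorem 1 holds for two-qubit gates, and whether the learner of Theorem 4 can be made computationally efficient.

## Appendix A. Proof of Propositions 1 and 2

### A.1 Proof of Proposition 1

An accepted leaf has oscillation greater than $\tau_\ell-\tau\ge0.9\tau_\ell$. Any other leaf belongs to a rejected set. Oscillation is monotone in the set, so that leaf has oscillation at most $1.1\tau_\ell$. This proves the last assertion.

We prove the others by induction on $\ell$. For $\ell=0$, the function $f_\pi$ depends only on inputs of the producer of $o$.

Now let $\pi=(w,\pi')$, which is a path by the induction hypothesis. Let $v\notin\pi\cup R(\pi)$ be a wire that is not an input of the producer of $w$. Since

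$$\pi\cup R(\pi)=\pi'\cup R(\pi')\cup I(\pi'),$$

we have $\operatorname{osc}_{\{v\}}(f_{\pi'})\le1.1\tau_{\ell-1}$.

In the experiment defining $f_\pi$, all other outputs of the producer of $w$ are discarded. Expanding the state of $w$ in $\mathcal F$ gives

$$f_\pi(\sigma)=\sum_{s\in\mathcal F}a_s(\sigma)\,f_{\pi'}(\sigma,\sigma_w=s),\qquad\sum_s|a_s(\sigma)|\le4,$$

where the coefficients do not depend on $\sigma_v$. Hence $\operatorname{osc}_{\{v\}}(f_\pi)\le4.4\tau_{\ell-1}<0.9\tau_\ell$, and $v$ is not accepted. ∎

### A.2 Proof of Proposition 2

Let $g$ produce the head of $\pi$. Every wire of $\pi\cup R(\pi)$ other than $o$ is consumed by a later gate of the path. So $\mathrm{in}(g)$ is disjoint from this set, and the states injected on $\mathrm{in}(g)$ reach the output only through $g$.

For $\xi\in\mathcal F^{\mathrm{in}(g)}$, the number $\operatorname{tr}(B_P\xi)$ is therefore a value of $f_\pi$. Resetting the wires of $\mathrm{in}(g)\setminus I(\pi)$ to $|0\rangle$ changes it to $\operatorname{tr}(B_P^0\xi)$. By Proposition 1, the change is at most $1.1k\theta$. Equation (2) now gives the norm bound.

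By Definition 1, $\operatorname{tr}(A_{P(v,\xi)}\rho)=\operatorname{tr}(B_P^0(\rho\otimes\xi))$ for every state $\rho$ on $v$. Applying (2) to the remaining qubits gives (3). ∎

## Appendix B. Proof of Theorems 1 and 2

Both proofs use the following observation. Let $C_z$ be a random circuit. Suppose that a function $\bar C$ with values in $[0,1]$ satisfies

$$\mathbb E_z|C_z(e)-\bar C(e)|\le\mu\quad\text{for every allowed }e. \tag{5}$$

Suppose also that every fixed hypothesis is accurate for $C_z$ with probability at most $p$. Then a learner making $T$ queries succeeds with probability at most $p+T\mu$.

To see this, run the learner with answers drawn according to $\bar C$. This run is independent of $z$, so it succeeds with probability at most $p$. Couple it with the true run, using the same internal randomness and one uniform variable for each answer. By (5), the runs first differ at any given query with probability at most $\mu$.

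### B.1 Proof of Theorem 1

**Registers.** A register consists of 16 wires and has dimension $d=2^{16}$. Let $\psi$ be a product of eight Bell pairs, and put $\Pi=|\psi\rangle\langle\psi|$. Every product state $\sigma$ satisfies $\operatorname{tr}(\Pi\sigma)\le\beta:=2^{-8}$.

A product injection on some of the wires of a register is a channel $\Lambda$. Its adjoint $\Lambda^*$ is positive, fixes $\mathbf 1$, and does not increase the operator norm. Since $\Lambda(\mathbf 1/d)$ is a product state,

$$\operatorname{tr}\Lambda^*(\Pi)\le\beta d. \tag{6}$$

If at least one wire is injected, then

$$\|\Lambda^*(\Pi)\|\le1/2. \tag{7}$$

Indeed, $\Lambda^*(\Pi)$ factors over the pairs. A pair with one injected state $\sigma$ contributes $\sigma^{\mathsf T}/2$. A pair with two injected states contributes a scalar at most $1/2$.

**Filter gates.** On two registers, put $Q=\Pi\otimes\Pi$ and $\omega=(\mathbf 1-Q)/(d^2-1)$. Consider the channel

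$$\Phi_0(\rho)=\operatorname{tr}(Q\rho)\,Q+\operatorname{tr}((\mathbf 1-Q)\rho)\,\omega.$$

It is the uniform mixture of conjugations by the unitaries $U_h=Q\pm K$, where $K$ ranges over the Weyl (shift and phase) operators on the range of $\mathbf 1-Q$. Let $H$ be their index set.

We need randomness that product injections cannot control. The three-qubit operator

$$\Gamma=(\mathsf{XXX}+\mathsf{YYY}+\mathsf{ZZZ})/\sqrt3$$

satisfies $\Gamma^2=\mathbf 1$, because its terms anticommute. By Cauchy–Schwarz applied to Bloch vectors, its expectation in a product state is at most $1/\sqrt3$ in absolute value. Measuring $\Gamma^{\otimes t}$ on disjoint blocks of a product state thus gives independent signs, each with bias at most $3^{-t/2}$.

Put $\gamma=\beta/(16d^2)$, and assign the sign strings to $H$ as evenly as possible. Take the number of blocks, and then $t$, to be large enough constants. We obtain a projective measurement $\{E_h\}$ with $\operatorname{tr}(E_h\sigma)\ge(1-\gamma)/|H|$ for every product state $\sigma$.

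A *filter* is the single gate $\sum_hE_h\otimes U_h$. Its control inputs are sources, and its control outputs are discarded. Its size is our constant $k_0$. In every product experiment it acts on its two registers as

$$\Phi=(1-\gamma)\Phi_0+\gamma\Phi_1,$$

where $\Phi_1$ is another mixture of conjugations by the $U_h$. In particular, $\Phi$ and $\Phi^*$ both fix $\mathbf 1$ and $Q$.

**The circuit.** Put $L=D-2$. Counting backward from the output, layer $t\in\{1,\dots,L\}$ is a row of $t$ filters. The middle $2t$ output registers of layer $t+1$ feed layer $t$ in order, and the outer two are discarded. One output register of layer 1 is discarded. The other enters a final gate, which flips a source qubit controlled on $\Pi$. The resulting qubit is $o$.

Each of the $2L$ input registers of layer $L$ is produced from 16 sources by a gate $P_iU_{\rm B}$. Here $U_{\rm B}$ maps the computational basis to the basis of products of Bell states. The hidden parameter $z=(P_1,\dots,P_{2L})$ consists of independent uniform 16-qubit Pauli operators. The circuit has depth $D$ and $O(D^2)$ wires.

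**A weighted expansion.** Fix a product experiment. We expand its observable backward into *words*, which are tensor products with one *letter* for each register. There are three kinds of letter:

- the blank letter $\mathbf 1$, of weight 1;
- the letter $\Pi$, of weight $1/4$;
- a general letter, which may be any Hermitian operator of norm at most 1, of weight 4.

The kind is a formal label, so a general letter may equal the identity. The weight of a word is the product of the weights of its letters. The weight of an expansion $\sum_ia_iM_i$ is $\sum_i|a_i|\operatorname{weight}(M_i)$.

Consider letters $A,B$ on the outputs of one filter. Pulling them back through the injections gives $M=\Lambda_1^*(A)\otimes\Lambda_2^*(B)$. Then

$$\Phi_0^*(M)=y\mathbf 1+(u-y)Q,\qquad u=\operatorname{tr}(MQ),\quad y=\operatorname{tr}(M\omega).$$

The operator $\Phi_1^*(M)$ has norm at most 1, so its $d^4$ Pauli coefficients have absolute sum at most $d^2$. Label both factors of each of these Pauli terms as general letters. This expands $\Phi^*(M)$ with weight at most

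$$|y|+\frac{|u-y|}{16}+16\gamma d^2\le\frac{|u|}{16}+\frac{17}{16}|y|+\beta. \tag{8}$$

We always have $|u|,|y|\le1$. If either letter is $\Pi$, then (6) gives $|y|\le\|\omega\|\operatorname{tr}|M|\le2\beta$, so (8) is at most $|u|/16+1/64$. The table lists all cases. Its first two rows use $\Phi^*(\mathbf 1)=\mathbf 1$ and $\Phi^*(Q)=Q$ in place of (8), and its third row uses (7).

| Output letters | Weight before | Weight after, at most |
|---|---|---|
| Both blank | $1$ | $1$ |
| Both $\Pi$, no injection | $1/16$ | $1/16$ |
| Both $\Pi$, some injection | $1/16$ | $3/64$ |
| Exactly one $\Pi$ | at least $1/4$ | $5/64$ |
| No $\Pi$, some general letter | at least $4$ | $2$ |

Thus no filter increases the weight, and a filter with exactly one blank output reduces it by at least half. Also, in every resulting word, the two inputs of a filter are either both blank or both nonblank.

Take a word at the inputs of layer $t$ that is not entirely blank. Its leftmost nonblank register is the left input of a filter. This register is the right output of a filter in layer $t+1$, whose left output is blank. Pulling the word through layer $t+1$ therefore reduces its weight by at least half.

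The final gate gives an observable $a\mathbf 1+b\Pi$ with $|b|\le1$. Its nonblank part has weight at most $1/4$, and layer 1 also halves this weight. At the inputs of layer $L$, the observable is consequently a multiple of $\mathbf 1$ plus an expansion of weight at most $2^{-L-2}=2^{-D}$. Neither part depends on $z$.

The states $\rho_i$ entering layer $L$ form a tensor product and are independent as random variables. Averaging over $P_i$ gives a maximally mixed register before injection, so (6) yields $\mathbb E\operatorname{tr}(\Pi\rho_i)\le\beta$. Each letter $A$ thus satisfies $\mathbb E|\operatorname{tr}(A\rho_i)|\le\operatorname{weight}(A)$. By independence, the same holds for words. This proves (5) with $\mu=2^{-D}$, where $\bar C(e)$ is the coefficient of the all-blank word, clipped to $[0,1]$.

**Separation.** For each $z$, there is a classical experiment $e_z$ on the register sources that makes all $2L$ registers equal to $\psi$. It has $C_z(e_z)=1$. For an independent $z'$, the averaged registers are maximally mixed, and filters preserve this state. Hence $\mathbb E_{z'}C_{z'}(e_z)=1/d$.

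A hypothesis accurate for both $z$ and $z'$ forces $C_{z'}(e_z)\ge3/5$. By Markov's inequality, we may take $p^2=5/(3d)$, so $p<0.01$. Finally, $2/3\le p+T2^{-D}$ gives $T\ge2^{D-1}$. ∎

### B.2 Proof of Theorem 2

Let $z$ be uniform in $\{0,1\}^m$. For each $i$, a gate on two sources applies a Hadamard to the second qubit if the first equals $z_i$. The first qubit is then discarded. The remaining $m$ qubits enter a balanced tree of CNOT gates, each of which passes on its control and discards its target. A final Hadamard produces $o$.

If $o$ is injected, the answer does not depend on $z$. Otherwise, pull $\mathsf Z_o$ backward. It becomes $\mathsf X$, and each CNOT turns $\mathsf X$ into $\mathsf X\otimes\mathsf X$. A classical injection on any wire carrying one of these factors makes the expectation zero.

If there is no such injection, let $x$ be the string on the $m$ first sources. The expectation is $\pm1$ if $x=z$, and zero otherwise. Thus (5) holds with $\mu=2^{-m-1}$.

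Any two circuits in the family differ by $1/2$ on some classical experiment, so we may take $p=2^{-m}$. The inequality $2/3\le p+T\mu$ gives $T\ge2^{m-1}$. ∎

## Appendix C. Proof of Lemmas 1–2 and Theorem 3

### C.1 Proof of Lemma 1

On one-qubit operators, $q_i(X)^2=\langle X,\mathcal L_iX\rangle$ for a positive semidefinite map $\mathcal L_i$, where the inner product is that of $\|\cdot\|_2$. Choose an orthonormal eigenbasis $X_{i,1},\dots,X_{i,4}$ with eigenvalues $\lambda_{i,a}$. Each basis element has operator norm at most $\sqrt2$.

Write $Y=\sum_ay_aX_a$, where $X_a=\bigotimes_iX_{i,a_i}$. On $r$ qubits, the form $q_i^2$ is represented by $\mathcal L_i$ tensored with the identity. Therefore

$$q_i(Y)^2=\sum_a|y_a|^2\lambda_{i,a_i}.$$

The product rule for commutators and the hypothesis give

$$\|[O,X_a]\|\le2^{(r-1)/2}\kappa\sum_i\sqrt{\lambda_{i,a_i}}.$$

Multiply by $|y_a|$, sum over $a$, and apply Cauchy–Schwarz to the $r4^r$ terms. The result follows because $2^{(r-1)/2}\sqrt{r4^r}\le4^r$. ∎

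### C.2 Proof of Lemma 2

Let $h(w)\le D$ be the largest number of gates on a directed path starting at $w$. We show by induction that

$$\nu_w(X)\le\sqrt2\,K^{h(w)}q_w(X)$$

for a constant $K=K(k)\ge1$.

If $h(w)=0$ and $w\ne o$, then $\nu_w=0$. At $o$, the initial probe has $A_P=|1\rangle\langle1|$, and the claim follows from $\|M\|\le\sqrt2\|M\|_2$.

Now let $v$ be an input of $g=g_j$, let $X$ act on $v$, and put $Y=U_gXU_g^\dagger$. Then $\nu_v(X)=\|[O_j,Y]\|$. Take $\kappa=\sqrt2K^{h(v)-1}$. Each uncut output of $g$ satisfies the hypothesis of Lemma 1 by induction. Each cut output satisfies it too, because $O_j$ acts trivially on a discarded end. Hence

$$\nu_v(X)\le4^k\kappa\Big(\sum_{w\in\mathrm{out}(g)}q_w(Y)^2\Big)^{1/2}. \tag{9}$$

Let $P=(\pi,\sigma)$ be a probe at an output of $g$. Unitary invariance gives $\|[A_P,Y]\|_2=\|[B_P,X]\|_2$. By Proposition 2,

$$\|[B_P,X]\|_2^2\le c\theta^2\|X\|_2^2+c\sum_\xi\|[A_{P(v,\xi)},X]\|_2^2.$$

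The sum is absent if $v\notin I(\pi)$, since then $[B_P^0,X]=0$.

There are at most $N$ probes $P$, and distinct pairs $(P,\xi)$ give distinct probes at $v$. Also $\|Y\|_2=\|X\|_2$. Summing over $P$ therefore yields

$$\sum_{w\in\mathrm{out}(g)}q_w(Y)^2\le c\,q_v(X)^2.$$

With $K=4^k\sqrt c$, equation (9) completes the induction. ∎

### C.3 Proof of Theorem 3

**Fitted gates.** Assume $\mathcal E$. The estimated operators have error at most $c\theta$. For a component contained in a true gate $g$, one possible fit is $U_g$, padded with identity gates and with its qubits reordered. By Proposition 2 and the choice of net, the selected $V$ therefore satisfies

$$\|V^\dagger A_PV-B_P^0\|\le c\theta$$

for every probe at the component's outputs.

Fix $g$, and take the tensor product of the at most $k$ fitted gates contained in it. Route each unused input of $g$ to a new discarded qubit. Supply each unproduced output of $g$ from a new source. This gives a unitary $V_g$ from $\mathrm{in}(g)$ and at most $k^2+k$ ancillas to $\mathrm{out}(g)$ and equally many ancillas. Replacing every $U_g$ by $V_g$, with the ancillas started in $|0\rangle$ and then discarded, gives exactly the behavior of $\hat C$.

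Every probe $P$ at an output $w$ of $g$ satisfies

$$\|V_g^\dagger A_PV_g-U_g^\dagger A_PU_g\|\le c\theta. \tag{10}$$

If $w$ is an output of a fitted gate, this follows from the fit and Proposition 2. Otherwise $I(\pi)=\emptyset$, so $B_P^0$ is a scalar $b$. Then $\|A_P-b\mathbf 1\|=\|B_P-b\mathbf 1\|\le c\theta$, which again gives (10).

**Replacing one gate.** Fix any experiment $(S,\rho)$, and let $g=g_j$. Put $Y=V_g(U_g\otimes\mathbf 1)^\dagger$, a unitary on the outputs of $g$ and the ancillas. Equation (10) says that $\|[A_P,Y]\|\le c\theta$. By (4), $q_w(Y)\le c\sqrt N\theta$ for each output $w$.

Apply Lemma 1 with $\eta=\sqrt N\theta$ and with empty families on the ancillas. Its hypothesis holds on uncut outputs by Lemma 2. It holds on cut outputs and ancillas because $O_j$ acts trivially there. We obtain

$$\|V_g^\dagger O_jV_g-U_g^\dagger O_jU_g\|=\|[O_j,Y]\|\le2^{O(D)}\sqrt N\theta. \tag{11}$$

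**Replacing all gates.** Replace the gates in the order $g_1,g_2,\dots$. At step $j$, the two circuits being compared have the same state before gate $j$ and the true gates after it. Their output probabilities therefore differ by at most the bound in (11), whatever that state is.

A gate with no directed path to $o$ contributes zero, and at most $N$ gates have such a path. Thus

$$|\hat C(S,\rho)-C(S,\rho)|\le2^{O(D)}N^{3/2}\theta=2^{O(D)}\tau\le\varepsilon$$

for large enough $c_1$.

**Resources.** As long as all estimates are accurate, every explored sequence is a path. Each level of its search tree then has at most $kD$ accepted nodes, since an accepted node contains a wire on which $f_\pi$ depends. The two algorithms thus request at most $M=O(ND\log n)$ estimates.

For an oscillation, draw $s=\lceil16^{kD}\ln(2M/\delta)\rceil$ pairs. Estimate each of their values to within $\tau/2$, using $O(\tau^{-2}\log(sM/\delta))$ queries. By Section 4.1 and Hoeffding's inequality, the resulting estimate fails with probability at most $\delta/M$. A single probability needs no more queries than this.

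A union bound over the first failed estimate gives $\Pr(\mathcal E)\ge1-\delta$. The total number of queries is $2^{O(D)}\varepsilon^{-2}\log^3(n/\delta)$. A $\theta$-net of $k$-qubit unitaries can be enumerated in time $\theta^{-O(1)}$, which gives the time bound. ∎

## Appendix D. Proof of Theorem 4

Put $\alpha=\varepsilon/(17n)$. Let $\mathcal H$ contain all circuits on $W$ with output $o$ whose gates come from fixed $\alpha/(2n)$-nets of the unitaries on at most $k$ qubits. Then $\log|\mathcal H|=O(n\log(n/\varepsilon))$. Some $C^\circ\in\mathcal H$ is within $\alpha$ of $C$ on every experiment.

**Rules.** A *rule* $\phi$ is either a candidate source $w$ or a candidate gate $(I,J,U)$ with $U$ in the net. There are $\mathrm{poly}(n/\varepsilon)$ rules. A rule transforms an experiment $e=(S,\rho)$ into an experiment $\phi e$ as follows.

- A source rule injects $|0\rangle$ on $w$, unless $w$ is already injected.
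- A gate rule applies when $I\subseteq S$. It applies $U$ to the $I$-qubits of $\rho$, injects the resulting qubits on $J\setminus S$, and discards those meant for $J\cap S$. It then injects $|0\rangle$ on $I$. The other injected qubits stay in place.

If a circuit $C'$ contains the rule $\phi$, then $C'(\phi e)=C'(e)$ whenever $\phi$ applies.

**The learner.** Maintain a set of surviving circuits, initially $\mathcal H$, and let $F$ be their pointwise median. Suppose that some survivor contains a rule $\phi$ with

$$|F(\phi e)-F(e)|>8\alpha$$

for some $e$. Estimate $C(e)$ and $C(\phi e)$ to within $\alpha$, and delete every survivor that differs from either estimate by more than $2\alpha$. Repeat until no such rule remains, and output any survivor.

**Number of queries.** Assume that the estimates are accurate, so that $C^\circ$ always survives. If $F$ differs from either estimate by more than $2\alpha$, at least half of the survivors are deleted. Otherwise the two estimates differ by more than $4\alpha$, and every circuit containing $\phi$ is deleted.

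The number of rounds is therefore at most $\log_2|\mathcal H|$ plus the number of rules. By Hoeffding's inequality, polynomially many queries make all the estimates accurate with probability $1-\delta$.

**Accuracy.** Take a final survivor $C'$ and any experiment $e$. Apply the source rules of $C'$, and then its gate rules in topological order. There are at most $n$ steps. Each preserves the value of $C'$ and changes $F$ by at most $8\alpha$.

At the end, $o$ is injected, so all circuits and their median agree. Hence $|C'(e)-F(e)|\le8n\alpha$. The same bound holds for $C^\circ$, and so

$$|C'(e)-C(e)|\le(16n+1)\alpha\le\varepsilon.\qquad∎$$
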